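\documentclass[reqno,a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{setup}[theorem]{Setup}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Mc}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\Leb}{\mathrm{Leb}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Weak Transport beyond Convexity:\\ Existence of Optimizers and Extremal Models}
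\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak optimal transport problems have optimizers when the cost is convex in the conditional law. For non-convex costs this can fail, and one passes to a relaxed problem. We show that convexity is one member of a family of conditions, indexed by a vector-valued function on the target space, each of which yields optimizers for the original problem. Besides continuity and moment assumptions, we require that the first marginal is an absolutely continuous measure on $\R^d$. In particular, the barycentric problem with cost $\theta(\E[Y|X]-X)$ is then solvable for \emph{every} lower semicontinuous $\theta\ge0$. For compactly supported marginals we determine exactly which $C^2$ barycentric costs can be added to all of these without losing existence.

For absolutely continuous first marginals we also obtain a Strassen theorem for non-convex drift constraints, extremal models without external randomization for options on spreads, and optimal maps in Monge's problem for costs whose mixed Hessian is only negative semidefinite.

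\medskip
\noindent\emph{keywords:} weak transport problem, non-convex costs, Monge problem, robust pricing
\end{abstract}

\section{Introduction}

The weak optimal transport problem of \citet{GRST17} allows the cost of a coupling to depend nonlinearly on its conditional laws. Writing $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, and $(\pi_x)_x$ for the disintegration of $\pi$ with respect to $\mu$, it reads
\begin{equation}\label{WOT}\tag{WOT}
\inf_{\pi\in\Pi(\mu,\nu)}\int C(x,\pi_x)\,\mu(dx).
\end{equation}
The basic existence theorems, see \citet{ABC19} and \citet{BBP19}, assume that $p\mapsto C(x,p)$ is convex. Without convexity one considers the relaxation
\begin{equation}\label{WOTr}\tag{WOT$'$}
\inf_{P\in\Lambda(\mu,\nu)}\int C(x,p)\,P(dx,dp),
\end{equation}
where $\Lambda(\mu,\nu)$ consists of the laws of pairs $(x,p)$ with $x\sim\mu$ and $\int p\,dP=\nu$. In \eqref{WOTr} the conditional law $p$ may depend on external randomness as well as on $x$.

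\citet{ABP21} found that non-convex costs arise in the robust pricing of fixed-income derivatives, where the external randomness is information that a market model carries beyond the short rate. They proved that for continuous $C$ and atomless $\mu$ the two problems have the same value, which does not change when $C$ is convexified. Their argument is by approximation and does not produce an optimizer of \eqref{WOT}. In general there is none, and the fundamental theorem of weak transport of \citet{BPRS25} treats non-convex costs through \eqref{WOTr} for this reason. If $\nu$ has finite support, the randomization can be removed by the theorem of \citet{DWW51}. That theorem rests on Lyapunov's convexity theorem and does not extend to the infinitely many constraints imposed by a general $\nu$.

In this paper we prove that \eqref{WOT} itself has an optimizer for a large class of non-convex costs.

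\subsection{A deformation of convexity}

We write $\Pc_r$ for the probabilities with finite $r$-th moment, equipped with the Wasserstein distance $\W_r$, and $p(g)$ for $\int g\,dp$. The barycenter of $p\in\Pc_1(\R^d)$ is denoted by $b(p)$.

\begin{setup}\label{setup}
Let $r\ge1$, let $\X\subseteq\R^d$ be closed, let $\Y$ be a complete separable metric space, and let $\mu\in\Pc_r(\X)$, $\nu\in\Pc_r(\Y)$. We fix a continuous function $f\colon\Y\to\R^d$ of at most linear growth and let $V$ be the linear span of the differences $f(y)-f(y')$. We assume that $\mu$ is absolutely continuous along $V$, that is,
\[
\mu\ll m:=\Leb_V\otimes\mu^\perp,
\]
where $\mu^\perp$ is the projection of $\mu$ onto $V^\perp$.
\end{setup}

The last assumption holds for every $f$ if $\mu\ll\Leb$, and for every $\mu$ if $f$ is constant.

Fix $y_0\in\Y$ and let $\Cc_r$ be the set of continuous functions on $\X\times\Pc_r(\Y)$ whose absolute value is at most a multiple of $1+|x|^r+\W_r(p,\delta_{y_0})^r$. We call $C\in\Cc_r$ \emph{$f$-convex} if
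\begin{equation}\label{eq:fconvex}
C\big(x',(1-\lambda)p+\lambda q\big)+C\big(x,\lambda p+(1-\lambda)q\big)\le C(x,p)+C(x',q)
\end{equation}
for all $x,x'\in\X$, $p,q\in\Pc_r(\Y)$ and $\lambda\in(0,1)$ that satisfy
\begin{equation}\label{eq:meet}
x'-x=\lambda\big(q(f)-p(f)\big).
\end{equation}
A cost with values in $(-\infty,\infty]$ is called \emph{$f$-admissible} if it is the pointwise limit of an increasing sequence of $f$-convex functions in $\Cc_r$. Sums of $f$-admissible costs are $f$-admissible.

\begin{example}\label{ex:costs}
The following facts are verified in Section~\ref{ss:notation}.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is constant, then $C\in\Cc_r$ is $f$-convex if and only if it is convex in $p$.
\item The cost $\theta(p(f)-x)$ is $f$-admissible for every lower semicontinuous function $\theta\colon\R^d\to(-\infty,\infty]$ that is bounded from below. No convexity is needed.
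\item Every lower semicontinuous convex $G\colon\Pc_r(\Y)\to(-\infty,\infty]$ is $f$-admissible, for instance the relative entropy $H(\cdot|\nu)$. So is every $C\in\Cc_r$ that is convex in $p$ and depends on $x$ only through its projection onto $V^\perp$.
\item Let $\Y\subseteq\R^d$ be closed and $f(y)=\kappa y$ with $\kappa\in\R$. Let $c\in C^2(\R^d\times\R^d)$ be such that $C(x,p)=c(x,b(p))$ belongs to $\Cc_r$. Then $C$ is $f$-convex provided that
\begin{equation}\label{eq:hessian}
\sum_{i,j=1}^d\big(\partial_{y_i}\partial_{y_j}c+\kappa\,\partial_{x_i}\partial_{y_j}c\big)(x,y)\,e_ie_j\ge0\qquad\text{for all }x,y,e\in\R^d.
\end{equation}
Thus the mixed derivatives may compensate for a lack of convexity in $y$.
\end{enumerate}
\end{example}

\subsection{Existence theorem}

Our main result is the following.

\begin{theorem}\label{thm:existence}
In Setup~\ref{setup}, let $C$ be $f$-admissible. Then \eqref{WOT} has an optimizer, and its value equals that of \eqref{WOTr}. Moreover, for $\epsilon>0$ the optimizer for the cost $C(x,p)+\epsilon H(p|\nu)$ is unique whenever the corresponding value is finite.
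\end{theorem}

For convex costs one removes the randomization from a relaxed plan by averaging over $p$ for each fixed $x$, and then applies Jensen's inequality. For $f$-convex costs, mass has to be exchanged between different points $x$. Nevertheless the resulting coupling does not depend on the cost.

\begin{theorem}\label{thm:purification}
In Setup~\ref{setup}, for every $P\in\Lambda(\mu,\nu)$ there is a coupling $\pi\in\Pi(\mu,\nu)$ such that
\begin{equation}\label{eq:domination}
\int C(x,\pi_x)\,\mu(dx)\le\int C\,dP\qquad\text{for all $f$-admissible }C.
\end{equation}
The law of $\pi_x(f)-x$ under $\mu$ equals the law of $p(f)-x$ under $P$. Consequently the laws of $\pi_x(f)-x$, $\pi\in\Pi(\mu,\nu)$, form a convex and weakly compact set.
\end{theorem}

The last assertion is a convexity theorem of Lyapunov type in which both the constraint and the range are infinite dimensional.

\subsection{Barycentric costs}

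The costs $\theta(b(p)-x)$ have been studied extensively for convex $\theta$, see \citet{GRST17}, \citet{GJ20} and \citet{BPRS25}. Combined with the duality of \citet{ABP21} for \eqref{WOTr}, Theorem~\ref{thm:existence} removes convexity from both the existence theorem and the duality theorem. It also extends the theorem of \citet{St65}, which is the case $S=\{0\}$ below, to arbitrary closed constraints on the drift.

\begin{corollary}\label{cor:bary}
Let $\mu,\nu\in\Pc_1(\R^d)$ with $\mu\ll\Leb$, and let $\theta\colon\R^d\to[0,\infty]$ be lower semicontinuous and not identically $\infty$. Then
\begin{equation}\label{eq:duality}
\min_{\pi\in\Pi(\mu,\nu)}\int\theta(b(\pi_x)-x)\,\mu(dx)
=\sup_u\left\{\int\inf_{z}\big[\theta(z)+u(x+z)\big]\,\mu(dx)-\nu(u)\right\},
\end{equation}
where $u$ runs through the convex Lipschitz functions. In particular, for nonempty closed $S\subseteq\R^d$ there exist $X\sim\mu$, $Y\sim\nu$ with $\E[Y|X]-X\in S$ a.s.\ if and only if $\int\inf_{z\in S}u(x+z)\,\mu(dx)\le\nu(u)$ for all such $u$.
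\end{corollary}

Condition \eqref{eq:hessian} turns out to be necessary as well, in the following sense.

\begin{theorem}\label{thm:sharp}
For $c\in C^2(\R^d\times\R^d)$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Condition \eqref{eq:hessian} holds with $\kappa=1$.
\item For all compactly supported probabilities $\mu\ll\Leb$ and $\nu$ on $\R^d$ and every lower semicontinuous $\theta\colon\R^d\to[0,\infty]$, \eqref{WOT} has an optimizer for the cost $c(x,b(p))+\theta(b(p)-x)$.
\item The assertion in \emph{(b)} holds for every Lipschitz $\theta\ge0$.
\end{enumerate}
\end{theorem}

The quantifier over $\theta$ is essential: we do not characterize the individual costs for which optimizers exist.

\subsection{Monge's problem}

The classical existence theorems for optimal maps assume the twist condition, that is, injectivity of $y\mapsto\nabla_xk(x,y)$, see \citet[Chapter~10]{Vi09}. It holds for instance if the mixed Hessian of the cost $k$ is negative definite as a quadratic form. Theorem~\ref{thm:purification} covers the semidefinite case, in which twist may fail. Consider the condition
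\begin{equation}\label{eq:submodular}
k(x,y)+k(x',y')\le k(x,y')+k(x',y)\quad\text{whenever }x'-x=t(y'-y),\ t>0.
\end{equation}
For $k\in C^2$ it is equivalent to $\sum_{i,j}\partial_{x_i}\partial_{y_j}k\;e_ie_j\le0$ for all $e\in\R^d$.

\begin{corollary}\label{cor:monge}
Let $\mu,\eta\in\Pc_r(\R^d)$ with $\mu\ll\Leb$, and let $\gamma\in\Pi(\mu,\eta)$. There is a Borel map $T$ with $T_*\mu=\eta$ such that $\int k(x,T(x))\,\mu(dx)\le\int k\,d\gamma$ for all continuous $k$ that satisfy \eqref{eq:submodular} and for which $|k|$ is at most a multiple of $1+|x|^r+|y|^r$. In particular, for each such $k$ some optimal coupling of $\mu$ and $\eta$ is given by a map.
\end{corollary}

For $d=1$ this is the rearrangement inequality of \citet{Lo53}. For $k(x,y)=h(x-y)$ with $h$ convex, the existence of optimal maps is the subject of a large literature. We refer to \citet{GM96} for strictly convex $h$, to \citet{CD11} and \citet{Pre26} for arbitrary norms, to \citet{JS12} for convex constraints, and to \citet{BB14} for general convex $h$. Corollary~\ref{cor:monge} requires no translation invariance. It applies, for example, to $k(x,y)=\|x-y\|-\langle F(x),y\rangle$ with $r=2$, any norm, and any monotone Lipschitz vector field $F$.

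Our proof uses no dual potentials, and it borrows three ideas from work on Monge's problem. The first is selection by a strictly convex secondary cost. The second is to obtain density bounds by discretization. Both can be found in \citet{CD11}. The third is the observation that two families of trajectories which leave the same set of positive measure, and lose little volume, have to meet. It is due to \citet{Gi12} and \citet{CH15}, see also \citet{GRS16}. To bring these ideas to weak transport we use the exchange \eqref{eq:fconvex}, which mixes two conditional laws while it preserves the two values of $p(f)-x$.

\subsection{Organisation of the paper}

Section~\ref{sec:finance} contains the application to robust pricing. In Section~\ref{sec:WOT}, which does not depend on it, we prove the results stated above and show that absolute continuity cannot be replaced by the absence of atoms.

\section{Extremal models for robust pricing}\label{sec:finance}

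\subsection{Options on spreads}

Let $0<T_1<T_2$ and express all prices in units of the $T_2$-bond. We consider two vectors $X$, $Y$ of $d$ assets each. Option prices are assumed to determine the law $\mu$ of $X$ at $T_1$ and the law $\nu$ of $Y$ at $T_2$ under the $T_2$-forward measure. A \emph{calibrated model} is a probability space $(\Omega,\F,\Q)$ with a $\sigma$-algebra $\F_1\subseteq\F$, an $\F_1$-measurable $X_1\sim\mu$ and a random vector $Y_2\sim\nu$. The price of $Y$ at $T_1$ is $Y_1=\E^\Q[Y_2|\F_1]$.

The fixed-income market of \citet{ABP21} is the case $d=1$ with
\begin{equation}\label{eq:bonds}
X_1=\frac1{B(T_1,T_2)},\qquad Y_1=\frac{B(T_1,T_3)}{B(T_1,T_2)},\qquad Y_2=B(T_2,T_3),
\end{equation}
where $T_3>T_2$ and $B(t,T)$ is the price of the $T$-bond at time $t$.

\begin{corollary}\label{cor:spread}
Let $\mu,\nu\in\Pc_1(\R^d)$ with $\mu\ll\Leb$, and let $K>0$. Every law of the spread $Y_1-KX_1$ that occurs in a calibrated model also occurs in one with $\F_1=\sigma(X_1)$. If $\Theta\colon\R^d\to\R$ is upper semicontinuous and bounded from above, then the supremum of $\E^\Q[\Theta(Y_1-KX_1)]$ over all calibrated models is attained by a model of this kind.
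\end{corollary}

\begin{proof}
In a calibrated model, the joint law $P$ of $X_1$ and $\mathrm{law}(Y_2|\F_1)$ belongs to $\Lambda(\mu,\nu)$. Conversely, $\pi\in\Pi(\mu,\nu)$ defines a calibrated model on $\R^d\times\R^d$ with $\F_1=\sigma(X_1)$ and $Y_1=b(\pi_{X_1})$. Apply Theorems~\ref{thm:purification} and~\ref{thm:existence} with $f(y)=y/K$ and $C(x,p)=-\Theta(K(p(f)-x))$.
\end{proof}

In the market \eqref{eq:bonds} this covers, for example, the digital option which pays one unit at $T_2$ if $B(T_1,T_3)\le K$. Its payoff is neither convex nor continuous.

\subsection{On the settlement date}

An option paying $F(B(T_1,T_3))$ at $T_1$ has the discounted payoff $X_1F(Y_1/X_1)$, which is in general not a function of a spread. As $d=1$, we can treat it directly by a change of num\'eraire and a monotone rearrangement.

\begin{proposition}
Let $\mu\in\Pc_1(\R)$ be atomless and concentrated on $(0,\infty)$, let $\nu\in\Pc_1([0,\infty))$, and let $F$ be bounded and upper semicontinuous. Then the supremum of $\E^\Q[X_1F(Y_1/X_1)]$ is attained by a calibrated model in which $\F_1=\sigma(X_1)$ and $B(T_1,T_3)$ is a nondecreasing function of $B(T_1,T_2)$.
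\end{proposition}

\begin{proof}
The set $\Lambda(\mu,\nu)$ is compact, the price is upper semicontinuous on it, and each of its elements comes from a calibrated model \citep[Proposition~3.3]{ABP21}. Hence some calibrated model is extremal. In this model put $\bar x=b(\mu)$, $d\Q'=(X_1/\bar x)\,d\Q$, $U=1/X_1$ and $R=Y_1/X_1$. The $\Q'$-law of $U$ is atomless, so there is a nondecreasing $S$ such that $S(U)$ and $R$ have the same law under $\Q'$. Let $Y_1'=X_1S(U)$. The comonotone coupling minimizes convex functions of the difference. Thus for $K\ge0$
\begin{align*}
\E^\Q[(Y_1'-K)^+]=\bar x\,\E^{\Q'}[(S(U)-KU)^+]&\le\bar x\,\E^{\Q'}[(R-KU)^+]\\
&=\E^\Q[(Y_1-K)^+]\le\int(y-K)^+\,\nu(dy),
\end{align*}
with equality throughout for $K=0$. By Strassen's theorem a martingale kernel carries the law of $Y_1'$ to $\nu$. We obtain a calibrated model with $\F_1=\sigma(X_1)$ and with $Y_1'$ in place of $Y_1$. The price $\bar x\,\E^{\Q'}[F(S(U))]=\bar x\,\E^{\Q'}[F(R)]$ is unchanged.
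\end{proof}

\section{Weak transport for $f$-convex costs}\label{sec:WOT}

We compare relaxed plans by testing them against all $f$-convex costs. The main step, Proposition~\ref{prop:pure}, shows that a plan which is minimal in this comparison involves no randomization.

\subsection{Notation and setting}\label{ss:notation}

Until the end of Section~\ref{ss:minimal} we work in Setup~\ref{setup}. Let $\Z=\X\times\Pc_r(\Y)$, and let $\Mc$ be the set of finite nonnegative measures on $\Z$ with finite $r$-th moment. Measures of equal mass are compared in $\W_r$, and the integrals of functions in $\Cc_r$ are continuous for this distance. The \emph{intensity} of $P\in\Mc$ is the measure $\int p\,P(dx,dp)$ on $\Y$.

A subset of $\Pc_r(\Pc_r(\Y))$ is relatively compact if its intensities are relatively compact in $\Pc_r(\Y)$, see \citet[Section~2]{BBP19}. We use this in the following form.
\begin{enumerate}[label=(C)]
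\item\label{compact} A subset of $\Mc$ whose elements have the same first marginal, and whose intensities are $\W_r$-relatively compact, is $\W_r$-relatively compact.
\end{enumerate}
In particular, the convex set $\Lambda(\mu,\nu)$ is compact. We call $P\in\Lambda(\mu,\nu)$ \emph{pure} if its disintegration $P_x$ is a Dirac measure for $\mu$-a.e.\ $x$. Equivalently, $P$ is the image $J(\pi)$ of $\mu$ under $x\mapsto(x,\pi_x)$ for some $\pi\in\Pi(\mu,\nu)$.

We define continuous maps from $\Z$ to $\R^d$ by
\[
\ell(x,p):=p(f)-x,\qquad M_\lambda(x,p):=x-\lambda p(f),\quad\lambda\in(0,1),
\]
and refer to $\ell$ as the \emph{drift}. Condition \eqref{eq:meet} says that $M_\lambda(x,p)=M_\lambda(x',q)$. In this case
\begin{equation}\label{eq:driftkept}
\ell\big(x',(1-\lambda)p+\lambda q\big)=\ell(x,p),\qquad \ell\big(x,\lambda p+(1-\lambda)q\big)=\ell(x',q).
\end{equation}

\begin{proof}[Verification of Example~\ref{ex:costs}]
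(a) Here \eqref{eq:meet} means $x=x'$. Convexity implies \eqref{eq:fconvex}. Conversely, \eqref{eq:fconvex} for $\lambda=1/2$ is midpoint convexity, which implies convexity since $C$ is continuous.

(b) For bounded continuous $\theta$, \eqref{eq:driftkept} gives equality in \eqref{eq:fconvex}. A general $\theta$ is an increasing limit of such functions.

(c) The second claim holds because \eqref{eq:meet} implies $x'-x\in V$. By the Fenchel--Moreau theorem, $G$ is a supremum of functions $p\mapsto p(\psi)$, where $\psi$ is continuous with growth of order at most $r$. As $\Pc_r(\Y)$ is separable, countably many of them suffice. Their finite maxima are convex and belong to $\Cc_r$.

(d) Put $e=b(q)-b(p)$ and $g(s,t)=c(x+s\kappa e,\,b(p)+(s+t)e)$. The right-hand side of \eqref{eq:fconvex} minus the left-hand side equals
\[
g(0,0)+g(\lambda,1-\lambda)-g(\lambda,0)-g(0,1-\lambda)=\int_0^\lambda\!\!\int_0^{1-\lambda}\partial_s\partial_tg\,dt\,ds,
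\]
and $\partial_s\partial_tg$ is the quadratic form in \eqref{eq:hessian}.
\end{proof}

\subsection{An order on relaxed plans}

For $P,P'\in\Mc$ we write
\[
P'\preceq P\quad\text{if}\quad\int C\,dP'\le\int C\,dP\quad\text{for all $f$-convex }C\in\Cc_r.
\]
This relation is transitive and compatible with sums of measures. By monotone convergence the inequality extends to all $f$-admissible costs. For bounded continuous $\phi,\psi,\theta$, the functions $\pm\phi(x)$, $\pm p(\psi)$ and $\pm\theta(\ell(x,p))$ are $f$-convex. Therefore
\begin{equation}\label{eq:invariants}
P'\preceq P\ \Longrightarrow\ P',P\text{ have the same first marginal and intensity, and }\ell_*P'=\ell_*P.
\end{equation}

Choose continuous functions $\psi_k\colon\Y\to[-1,1]$, $k\ge1$, whose integrals separate the probabilities on $\Y$, and put
\[
G_0(p):=\sum_{k\ge1}2^{-k}p(\psi_k)^2.
\]
Then $G_0$ is bounded, continuous and strictly convex, and in particular $f$-convex. We call $P\in\Mc$ \emph{minimal} if $\int G_0\,dP'=\int G_0\,dP$ for all $P'\preceq P$.

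\begin{lemma}\label{lem:minimal}
For every $P\in\Mc$ there is a minimal $P'\preceq P$. If $P$ is minimal, then so is every $P'\preceq P$.
\end{lemma}

\begin{proof}
The set $\{P'\in\Mc:P'\preceq P\}$ is closed, hence compact by \eqref{eq:invariants} and \ref{compact}. By transitivity, a minimizer of $\int G_0\,dP'$ over this set is minimal. The second claim also follows from transitivity.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $P\in\Mc$ be minimal and $\lambda\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Let $\Gamma$ be a measure on $\Z\times\Z$ whose marginals satisfy $\Gamma_1+\Gamma_2\le P$. If $M_\lambda(x,p)=M_\lambda(x',q)$ for $\Gamma$-a.e.\ $((x,p),(x',q))$, then $p=q$ holds $\Gamma$-a.e.
\item Let $\alpha,\beta\in\Mc$ with $\alpha+\beta\le P$. If $\ell_*\alpha$ and $\ell_*\beta$ are mutually singular, then so are $(M_\lambda)_*\alpha$ and $(M_\lambda)_*\beta$.
\end{enumerate}
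\end{lemma}

\begin{proof}
(a) Let $\Gamma_1'$ and $\Gamma_2'$ be the images of $\Gamma$ under $(x',(1-\lambda)p+\lambda q)$ and $(x,\lambda p+(1-\lambda)q)$, respectively, and set
\[
P':=P-\Gamma_1-\Gamma_2+\Gamma_1'+\Gamma_2'.
\]
This measure is nonnegative. It belongs to $\Mc$ because $\W_r(p,\delta_{y_0})^r$ is affine in $p$. Integrating \eqref{eq:fconvex} against $\Gamma$ gives $P'\preceq P$. By minimality,
\[
\int\Big[G_0(p)+G_0(q)-G_0\big((1-\lambda)p+\lambda q\big)-G_0\big(\lambda p+(1-\lambda)q\big)\Big]\,d\Gamma=0.
\]
The integrand is nonnegative, and it is positive where $p\ne q$.

(b) Let $\omega:=(M_\lambda)_*\alpha\wedge(M_\lambda)_*\beta$, and let $(\alpha_w)_w$, $(\beta_w)_w$ be the disintegrations of $\alpha$, $\beta$ with respect to $M_\lambda$. The marginals of $\Gamma:=\int\alpha_w\otimes\beta_w\,\omega(dw)$ are dominated by $\alpha$ and $\beta$, respectively. Hence (a) applies and yields $p=q$, and then also $x=x'$, $\Gamma$-a.e. On the other hand, $\ell(x,p)\ne\ell(x',q)$ holds $\Gamma$-a.e.\ since $\ell_*\alpha$ and $\ell_*\beta$ are mutually singular. So $\Gamma=0$ and $\omega=0$.
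\end{proof}

\subsection{Minimal plans are pure}\label{ss:minimal}

Part (b) of Lemma~\ref{lem:exchange} is of little use when the images under $M_\lambda$ are concentrated on small sets. The next lemma shows that this can be avoided by moving down in the order.

Adding a constant to $f$ does not affect $V$, $f$-convexity or the order, and only translates $\ell$ and $M_\lambda$. We use this to normalize $f$. Let $n=\dim V$ and pick $n+1$ points of $\Y$ whose images under $f$ are affinely independent. We may assume that the average of these images is $0$. Then $f(\Y)\subseteq V$. Moreover, for some $a>0$ there is an affine map $v\mapsto\rho_v$ from $\{v\in V:|v|\le a\}$ to the probabilities on these $n+1$ points such that $\rho_v(f)=v$. We write $x_V$ for the orthogonal projection of $x$ onto $V$.

\begin{lemma}\label{lem:spread}
Let $\alpha\in\Mc$ be such that $x$ and $\ell(x,p)$ are bounded $\alpha$-a.e. Assume that the first marginal of $\alpha$ is at most $\tau m$, where $\tau>0$. Then there is $\alpha'\preceq\alpha$ with
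\begin{equation}\label{eq:density}
(M_\lambda)_*\alpha'\le\tau(1-\lambda)^{-n}m\qquad\text{for all }\lambda\in(0,1).
\end{equation}
\end{lemma}

\begin{proof}
Assume first that the projected drift $\ell_V(x,p)=p(f)-x_V$ takes only finitely many values $z_1,\dots,z_N$, $\alpha$-a.e. Let $\alpha'\preceq\alpha$ be minimal. By \eqref{eq:invariants}, $\alpha'$ is the sum of its restrictions $\alpha_j'$ to the sets $\{\ell_V=z_j\}$, and each of these has first marginal at most $\tau m$. On $\{\ell_V=z_j\}$ we have
\[
M_\lambda(x,p)=x-\lambda x_V-\lambda z_j.
\]
This affine function of $x$ fixes the $V^\perp$-component and maps $m$ to $(1-\lambda)^{-n}m$. Hence $(M_\lambda)_*\alpha_j'\le\tau(1-\lambda)^{-n}m$ for each $j$. By Lemma~\ref{lem:exchange}(b) these $N$ measures are mutually singular. Their sum therefore obeys the same bound, which is \eqref{eq:density}.

In the general case we discretize the drift by perturbing $p$ and leaving $x$ unchanged. For $\epsilon\in(0,1)$ let $Q_\epsilon\colon V\to V$ be a Borel map which takes finitely many values on bounded sets and satisfies $|Q_\epsilon(w)-w|\le a\epsilon$. Given $(x,p)\in\Z$, put
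\[
w:=(1-\epsilon)p(f)-x_V,\qquad v:=\frac{Q_\epsilon(w)-w}{\epsilon},\qquad p^\epsilon:=(1-\epsilon)p+\epsilon\rho_v.
\]
Then $\ell_V(x,p^\epsilon)=Q_\epsilon(w)$, and $w$ is bounded $\alpha$-a.e. So the image $\alpha^\epsilon$ of $\alpha$ under $(x,p)\mapsto(x,p^\epsilon)$ falls under the first case, and there is $\beta^\epsilon\preceq\alpha^\epsilon$ which satisfies \eqref{eq:density}.

All $\rho_v$ are supported on one finite set. Thus for a constant $K$
\[
\W_r(p^\epsilon,p)^r\le\epsilon\,\W_r(\rho_v,p)^r\le\epsilon K\big(1+\W_r(p,\delta_{y_0})^r\big).
\]
It follows that $\alpha^\epsilon\to\alpha$ in $\W_r$ as $\epsilon\to0$, and that the intensities converge in $\W_r$ as well. By \eqref{eq:invariants} and \ref{compact}, $\beta^\epsilon$ converges in $\W_r$ to some $\alpha'\in\Mc$ along a sequence $\epsilon\to0$. For $f$-convex $C\in\Cc_r$ we obtain
\[
\int C\,d\alpha'=\lim\int C\,d\beta^\epsilon\le\lim\int C\,d\alpha^\epsilon=\int C\,d\alpha,
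\]
that is, $\alpha'\preceq\alpha$. Since $M_\lambda$ is continuous, \eqref{eq:density} passes to the limit when tested against nonnegative continuous functions of compact support.
\end{proof}

\begin{proposition}\label{prop:pure}
Every minimal $P\in\Lambda(\mu,\nu)$ is pure.
\end{proposition}

\begin{proof}
We first show that $\ell(x,\cdot)$ is $P_x$-a.s.\ constant for $\mu$-a.e.\ $x$. Suppose not. Among the countably many closed balls with rational center and radius we then find disjoint $B_1,B_2$ such that the functions
\[
g_i(x):=\frac{d\mu}{dm}(x)\;P_x\big(\ell(x,\cdot)\in B_i\big),\qquad i=1,2,
\]
are both positive on a set of positive $m$-measure. As $m$ is a Radon measure, there are $\tau>0$ and a compact $A\subseteq\X$ with $0<m(A)<\infty$ on which $g_1,g_2\ge\tau$. Define
\[
\alpha_i(dx,dp):=\frac{\tau}{g_i(x)}\,1_A(x)\,1_{B_i}(\ell(x,p))\,P(dx,dp).
\]
Then $\alpha_1+\alpha_2\le P$, and both $\alpha_i$ have first marginal $\tau m|_A$. Let $\alpha_i'\preceq\alpha_i$ be given by Lemma~\ref{lem:spread}. The measure
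\[
P':=(P-\alpha_1-\alpha_2)+\alpha_1'+\alpha_2'
\]
satisfies $P'\preceq P$, so it is minimal by Lemma~\ref{lem:minimal}.

By \eqref{eq:invariants} we have $x\in A$ and $\ell(x,p)\in B_i$ for $\alpha_i'$-a.e.\ $(x,p)$. This has two consequences. First, Lemma~\ref{lem:exchange}(b), applied to $P'$, shows that $(M_\lambda)_*\alpha_1'$ and $(M_\lambda)_*\alpha_2'$ are mutually singular. By \eqref{eq:density} their sum is thus at most $\tau(1-\lambda)^{-n}m$. Second, $|p(f)|=|x+\ell(x,p)|$ is bounded by some $R$, $(\alpha_1'+\alpha_2')$-a.e. So this sum is concentrated on the closed $\lambda R$-neighborhood $A^{\lambda R}$ of $A$. Its total mass is $2\tau m(A)$, whence
\[
2\,m(A)\le(1-\lambda)^{-n}\,m(A^{\lambda R})\qquad\text{for all }\lambda\in(0,1).
\]
Since $A$ is compact, the right-hand side tends to $m(A)$ as $\lambda\to0$. This is a contradiction.

Thus $p(f)$ is $P_x$-a.s.\ constant for $\mu$-a.e.\ $x$. The measure
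\[
\Gamma:=\frac12\int(\delta_x\otimes P_x)\otimes(\delta_x\otimes P_x)\,\mu(dx)
\]
therefore satisfies the assumptions of Lemma~\ref{lem:exchange}(a). We conclude that $P_x\otimes P_x$ is concentrated on the diagonal for $\mu$-a.e.\ $x$, so $P_x$ is a Dirac measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:purification}]
Take a minimal $P'\preceq P$. By \eqref{eq:invariants}, $P'\in\Lambda(\mu,\nu)$ and $\ell_*P'=\ell_*P$. By Proposition~\ref{prop:pure}, $P'=J(\pi)$ for some $\pi\in\Pi(\mu,\nu)$, and this coupling satisfies \eqref{eq:domination}. The set of laws in the last assertion is thus the image of the compact convex set $\Lambda(\mu,\nu)$ under the continuous affine map $P\mapsto\ell_*P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
On $\Lambda(\mu,\nu)$ the functional $P\mapsto\int C\,dP$ is a supremum of continuous functionals, so it has a minimizer $P$. Theorem~\ref{thm:purification} gives a coupling whose cost is at most that of $P$. Since $J(\Pi(\mu,\nu))\subseteq\Lambda(\mu,\nu)$, this coupling is optimal and the two values agree.

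We turn to uniqueness. Let $p,q$ have finite entropy, let $\bar p=(1-\lambda)p+\lambda q$, and denote the total variation norm by $\|\cdot\|$. By Pinsker's inequality,
\begin{align*}
(1-\lambda)H(p|\nu)+\lambda H(q|\nu)-H(\bar p|\nu)&=(1-\lambda)H(p|\bar p)+\lambda H(q|\bar p)\\
&\ge\tfrac12\lambda(1-\lambda)\|p-q\|^2\\
&\ge\tfrac12\big[(1-\lambda)G_0(p)+\lambda G_0(q)-G_0(\bar p)\big].
\end{align*}
Hence $H(\cdot|\nu)-\frac12G_0$ is convex and lower semicontinuous. By Example~\ref{ex:costs}(c) we can write $C+\epsilon H(\cdot|\nu)=C'+\frac\epsilon2G_0$ with $C'$ $f$-admissible.

Let $P$ be an optimizer of \eqref{WOTr} for this cost, with finite value. If $P'\preceq P$, then $\int C'\,dP'\le\int C'\,dP$ and $\int G_0\,dP'\le\int G_0\,dP$, and optimality forces equality in both. So $P$ is minimal, and thus pure. If now $\pi,\pi'$ are optimizers of \eqref{WOT}, then $\frac12(J(\pi)+J(\pi'))$ is an optimizer of \eqref{WOTr}. It is pure only if $\pi=\pi'$.
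\end{proof}

\subsection{Barycentric costs and transport maps}

From now on $\Y\subseteq\R^d$ and $f(y)=y$, so that $p(f)=b(p)$.

\begin{proof}[Proof of Corollary~\ref{cor:bary}]
By Example~\ref{ex:costs}(b) and Theorem~\ref{thm:existence}, the minimum exists and equals the value of \eqref{WOTr}. For a lower semicontinuous cost $c(x,b(p))\ge0$ and $\mu,\nu\in\Pc_1(\R^d)$, \citet[Proposition~3.11(b)]{ABP21} identify this value as
\[
\sup_u\left\{\int\inf_y\big[c(x,y)+u(y)\big]\,\mu(dx)-\nu(u)\right\},
\]
where $u$ runs through the convex functions of linear growth. These are exactly the convex Lipschitz functions, and \eqref{eq:duality} follows. For the last assertion, let $\theta$ be $0$ on $S$ and $\infty$ elsewhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:monge}]
Let $\X=\Y=\R^d$. For $k$ as in the statement, $C(x,p):=k(x,x-b(p))$ belongs to $\Cc_r$. To see that it is $f$-convex, assume \eqref{eq:meet} and put $y':=x-b(p)$, $y:=x'-b(q)$. Then $x'-x=\frac\lambda{1-\lambda}(y'-y)$. By \eqref{eq:driftkept}, inequality \eqref{eq:fconvex} reads $k(x',y')+k(x,y)\le k(x,y')+k(x',y)$, which is \eqref{eq:submodular}.

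Let $P$ be the law of $(x,\delta_{x-y})$ and $\nu$ the law of $x-y$ under $\gamma$. Then $P\in\Lambda(\mu,\nu)$ and $\int C\,dP=\int k\,d\gamma$. With $\pi$ from Theorem~\ref{thm:purification}, the map $T(x):=x-b(\pi_x)$ has the required properties. For the last assertion take $\gamma$ optimal for $k$.
\end{proof}

\subsection{Necessity of the assumptions}

We will use \citet[Proposition~3.2]{ABP21}: if $\mu$ is atomless and $C\in\Cc_r$, then \eqref{WOT} and \eqref{WOTr} have the same value.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
To see that (a) implies (b), let $\X$ and $\Y$ be closed balls containing the supports of $\mu$ and $\nu$. The cost is $f$-admissible by Example~\ref{ex:costs}(b) and (d), so Theorem~\ref{thm:existence} applies. Clearly (b) implies (c). We now assume that (a) fails and construct $\mu$, $\nu$ and a Lipschitz $\theta\ge0$ for which there is no optimizer.

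\emph{Step 1: two drifts.} Put $k(x,z):=c(x,x+z)$. The quadratic form in \eqref{eq:hessian} with $\kappa=1$ is $\sum_{i,j}\partial_{x_i}\partial_{z_j}k\,e_ie_j$. It is negative at some point $(x_0,z_1)$ for some $e$. Let $z_2:=z_1+te$ with $t>0$ small, and $h(x):=k(x,z_1)-k(x,z_2)$. Then
\[
\langle\nabla h(x_0),z_2-z_1\rangle>0.
\]

\emph{Step 2: a strictly convex potential.} We construct a strictly convex $u\colon\R^d\to\R$ and a closed ball $A$ around $x_0$ such that the balls $B_i:=A+z_i$, $i=1,2$, are disjoint and
\begin{equation}\label{eq:potential}
u(x+z_2)-u(x+z_1)-h(x)\quad\text{is constant on }A.
\end{equation}
For small $\epsilon>0$ and a suitable constant $\sigma_0$, the function
\[
g(x):=h(x)-\epsilon\big(|x+z_2|^2-|x+z_1|^2\big)+\sigma_0
\]
satisfies $g(x_0)=\frac12\langle\nabla g(x_0),z_2-z_1\rangle=:\sigma>0$. Let $y_i:=x_0+z_i$ and
\[
w_1(y):=K|y-y_1|^2,\qquad w_2(y):=K|y-y_2|^2+g(y-z_2).
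\]
As $g$ is $C^2$, we can choose $K>0$ so large that $w_2$ is convex near $y_2$. The tangent plane of $w_1$ at $y_1$ takes the value $0<\sigma=w_2(y_2)$ at $y_2$. The tangent plane of $w_2$ at $y_2$ takes the value $-\sigma<0=w_1(y_1)$ at $y_1$.

Now let $A$ be small enough. Then $B_1$ and $B_2$ are disjoint, and every tangent plane of $w_i$ at a point of $B_i$ lies below $w_j$ on $B_j$. For $j=i$ this holds by convexity, and for $j\ne i$ by continuity. The supremum $w$ of all these planes is a finite convex function which agrees with $w_i$ on $B_i$. In particular $w(x+z_2)-w(x+z_1)=g(x)$ for $x\in A$. Hence $u:=w+\epsilon|\cdot|^2$ satisfies \eqref{eq:potential}.

\emph{Step 3: the cost.} Let $\X=A$, let $\Y$ be a closed ball containing $B_1\cup B_2$, and put $D(x,z):=k(x,z)+u(x+z)$. By \eqref{eq:potential} there are constants $\theta_1,\theta_2\ge0$ with
\[
D(x,z_1)+\theta_1=D(x,z_2)+\theta_2=:\phi(x),\qquad x\in A.
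\]
Let $L$ be a Lipschitz constant of $D(x,\cdot)$ on $\Y-x$, valid for all $x\in A$, and set
\[
\theta(z):=\min_{i=1,2}\big\{\theta_i+(L+1)|z-z_i|\big\}.
\]
For $x\in A$ and $x+z\in\Y$ we get $D(x,z)+\theta(z)\ge\phi(x)$, with equality exactly for $z\in\{z_1,z_2\}$. Together with Jensen's inequality for the strictly convex $u$, this gives
\begin{equation}\label{eq:slack}
c(x,b(p))+\theta(b(p)-x)\ge\phi(x)-p(u)\qquad\text{on }\X\times\Pc_1(\Y),
\end{equation}
with equality exactly for $p\in\{\delta_{x+z_1},\delta_{x+z_2}\}$.

\emph{Step 4: the marginals.} Let $\mu$ be uniform on $A$ and $\nu$ uniform on $B_1\cup B_2$. The relaxed plan with $P_x=\frac12(\delta_{\delta_{x+z_1}}+\delta_{\delta_{x+z_2}})$ belongs to $\Lambda(\mu,\nu)$ and gives equality in \eqref{eq:slack}. So the value of \eqref{WOTr}, and hence that of \eqref{WOT}, is $\mu(\phi)-\nu(u)$. An optimizer $\pi$ would have to satisfy $\pi_x\in\{\delta_{x+z_1},\delta_{x+z_2}\}$ for $\mu$-a.e.\ $x$. With $A_1:=\{x:\pi_x=\delta_{x+z_1}\}$, the restriction of $\nu$ to $B_1$ would be the translate of $\mu|_{A_1}$ by $z_1$. But it is the translate of $\mu/2$, and $1_{A_1}=1/2$ is impossible. Thus (c) fails.
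\end{proof}

Finally, the absence of atoms, which suffices for the equality of the values, does not suffice for existence.

\begin{example}
Let $d=2$ and $e=(0,1)$. Let $\mu$ be uniform on $[0,1]\times\{0\}$, let $\nu$ be uniform on $[0,1]\times\{-1,1\}$, and consider the cost $\theta(b(p)-x)$ with $\theta(z)=\min\{|z-e|,|z+e|\}$. Choosing $p=\delta_{x\pm e}$ with a fair coin shows that \eqref{WOTr}, and hence \eqref{WOT}, has value $0$. A coupling $\pi$ of cost $0$ satisfies $b(\pi_x)\in\{x-e,x+e\}$, and therefore
\[
\int|b(\pi_x)|^2\,\mu(dx)=\int(|x|^2+1)\,\mu(dx)=\int|y|^2\,\nu(dy).
\]
This forces $\pi_x\in\{\delta_{x-e},\delta_{x+e}\}$ for $\mu$-a.e.\ $x$, which is incompatible with the marginal $\nu$ as in Step~4 above. So there is no optimizer.
\end{example}

\end{document}
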